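# Tight Privacy Guarantees from Individual Budgets, with an Application to Privacy Sandbox Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi et al. proved that an interactive mechanism with individual privacy budgets $(\varepsilon_*,\delta_*)$ is $(\varepsilon_*,\delta_*)$-differentially private, and deduced this guarantee for Privacy Sandbox summary reports. We strengthen their theorem in two directions, each with a matching lower bound.

First, when the budget is split into shares, we obtain the optimal privacy profile of the whole interaction. Their theorem is the case of one share. This determines the profile of summary reports exactly without key discovery, and within 0.1% with key discovery at practical parameters. It also shows that two of the system's four budget counters are unnecessary.

Second, we allow each round's privacy parameters to be chosen in hindsight. A factor $c>1$ in $\varepsilon_*$ then comes with a worst-case factor of exactly $\lceil\log_2\frac{c}{c-1}\rceil$ in $\delta_*$, as $\delta_*\to0$. No bound depends on the number of rounds.

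## 1 Introduction

The Attribution Reporting API (ARA) and the Private Aggregation API (PAA) of the Privacy Sandbox were designed to measure advertising without third-party cookies. Browsers emit encrypted reports, and an analyst, the *ad-tech*, obtains noisy sums of them called *summary reports*. Two proposed extensions let the ad-tech use a report several times (*requerying*) and learn which keys have large sums (*key discovery*). Earlier answers can influence both later queries and later data.

Ghazi et al. [5] gave a formal differential privacy (DP) analysis of this system. Their main result [5, Theorem 4.2] says that individual DP (IDP) implies DP: if the per-round parameters of each privacy unit sum to at most $(\varepsilon_*,\delta_*)$, then the transcript is $(\varepsilon_*,\delta_*)$-DP.

Two questions remain. The conclusion is a single pair $(\varepsilon_*,\delta_*)$, so what is the true *privacy profile*, the best $\delta$ for every $\varepsilon$? And a round satisfies many pairs $(\varepsilon_t,\delta_t)$ at once, so must the pair to be charged be fixed before the round is answered?

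**Our Contributions.** We answer both questions.

- **An optimal profile (Theorem 4.4).** We define IDP with $n$ shares and find the best profile it implies. For $n=1$ this is the theorem of [5].

- **The privacy of summary reports (Corollary 4.7).** Without key discovery, the entire interaction has exactly the profile of one scalar discrete Laplace release. With key discovery, we determine the profile within a factor $0.999$ at practical parameters. In particular, $\delta_*$ improves to $0.501\,\delta_*/\Lambda_0$, where $\Lambda_0$ is the sparsity budget. The mechanism is unchanged.

- **Fewer restrictions (Corollary 4.8).** With a suitable threshold, $(\varepsilon_*,\delta_*)$-DP holds with no sparsity budget, no tracking of $\delta$, and no limit on the number of requeries.

- **Accounting in hindsight (Theorem 4.5).** Suppose the charges may be chosen after the interaction ends. Then the mechanism is $(\varepsilon_*/(1-2^{-k}),(k+1)\delta_*)$-DP for every integer $k\ge1$. As $\delta_*\to0$, the factor $k+1$ improves to $k$, which is optimal. With no slack in $\varepsilon_*$, a factor $\Theta(\log(\varepsilon_*/\delta_*))$ is necessary and sufficient for small $\delta_*$.

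### 1.1 Related Work

**Privacy Filters.** Rogers et al. [10] introduced filters for adaptively chosen privacy parameters and proved the additive filter used in [5]. Feldman and Zrnic [4] developed individual Rényi filters. Filters are also known for Gaussian DP [7, 11] and at the rate of advanced composition [14]. In all of these, a round's charge is fixed before it is answered.

Regehr et al. [9] and Tran et al. [13] showed that the *natural filter*, which composes the realized rounds exactly, is invalid in general. For $T$ symmetric rounds, [9] shows that it still gives $(\chi(\varepsilon_*+1),\chi\delta_*)$-DP with $\chi=O_{\varepsilon_*,\delta_*}(\log T)$. This is the closest earlier bound we know that covers hindsight accounting. Our hypothesis is stronger than theirs. Under it, we remove the dependence on $T$ and the symmetry assumption, and obtain tight bounds. One step uses an exponential potential, a standard method in online load balancing [1].

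**Laplace Noise and Group Privacy.** Dong, Roth and Su [3] gave the exact form of group privacy and showed that Laplace noise describes its limit for pure DP. Lemma 4.9 is a special case of their result. Awan and Dong [2] used group privacy to find the exact guarantee of one vector release with continuous log-concave noise and bounded $\ell_1$ sensitivity. Our shares build on that idea. For untruncated continuous noise, one could instead combine their argument with the residue filters of [9]. Summary reports additionally involve integer noise at varying scales, truncation, and budgets kept per report.

Lyu and Talwar [8] gave a distance-sensitive analysis of truncated Laplace noise for a single sparse histogram under $\ell_1$ adjacency. Thus it was known that sparsity bounds can be avoided for one release. We obtain the profile of the full interaction.

**Organization.** Section 2 describes summary reports, and Section 3 gives the privacy definitions. Section 4 states both main theorems, applies the first, and proves it. Section 5 proves the second. Appendix A contains the calculations for truncated noise.

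## 2 Privacy Sandbox Summary Reports

We use the model of [5] and write $n$ for its contribution budget $\Lambda_1=2^{16}$. Our results hold for every integer $n\ge1$.

### 2.1 Clients

Each record belongs to a *privacy unit*. In ARA the unit is an attribution source, and in PAA it is a device together with a time window. A record produces a report with a public identifier, a hidden key from a finite set, and a hidden value in $\{0,\dots,n\}$. The ad-tech chooses the map from records to keys and values.

The client substitutes a null report if the unit's total value would exceed $n$. In [5] it also does so if the unit would have more than $\Lambda_0$ non-null reports. These decisions depend only on that unit's records. As in the analysis of [5], *removing* a unit makes its reports null and leaves all identifiers and all other reports unchanged.

### 2.2 Aggregation Service

Let $\mathsf{DLap}(a)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-a|w|}$. Let $\mathsf{DLap}_N(a)$ be this distribution conditioned on $[-N,N]$, where $N=\infty$ is allowed.

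A query specifies a set $Y$ of identifiers, a parameter $\varepsilon>0$, and a truncation level $N\in\{n,n+1,\dots,\infty\}$. For every key, the service sums the values of the reports in $Y$ and adds independent $\mathsf{DLap}_N(\varepsilon/n)$ noise. If $N=\infty$, it releases the noisy sums. If $N<\infty$, which is key discovery, it releases only those exceeding $N$. It may refuse a query, by a rule that depends only on the queries.

In the mechanism $\mathcal M_{\rm SR}$ of [5], a query carries a pair $(\varepsilon,\delta)$, and

$$N=\left\lfloor n\left(1+\frac{\ln(1/\beta)}{\varepsilon}\right)\right\rfloor \tag{1}$$

with $\beta=\delta/\Lambda_0$. If $\delta=0$ then $N=\infty$. The service ensures that, for each identifier, the answered queries containing it have total $\varepsilon$ at most $\varepsilon_*$ and total $\delta$ at most $\delta_*$.

## 3 Differential Privacy

All distributions are on countable sets. Throughout, $\varepsilon_*>0$ and $0\le\delta_*\le1$. Put $\varphi(u)=\max\{0,1-e^{-u}\}$, with $\varphi(\infty)=1$. This function is nondecreasing, subadditive and 1-Lipschitz. For $\varepsilon\ge0$, define

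$$H_\varepsilon(P\|Q)=\sup_W\,\big(P(W)-e^\varepsilon Q(W)\big)=\mathbb E_{w\sim P}\,\varphi\!\left(\ln\frac{P(w)}{Q(w)}-\varepsilon\right). \tag{2}$$

**Definition 3.1 (Indistinguishability).** Let $\Delta_\varepsilon(P,Q)=\max\{H_\varepsilon(P\|Q),H_\varepsilon(Q\|P)\}$. We write $P\approx_{\varepsilon,\delta}Q$ if $\Delta_\varepsilon(P,Q)\le\delta$.

By (2), $\Delta_\varepsilon$ is nonincreasing and 1-Lipschitz in $\varepsilon$, and convex in $e^\varepsilon$. Suprema of such functions keep these properties.

**Fact 3.2 ([6]; see [12, Section 4.3]).** For $\delta\in[0,1]$, we have $P\approx_{\varepsilon,\delta}Q$ if and only if there are distributions $P'\approx_{\varepsilon,0}Q'$ with $P\ge(1-\delta)P'$ and $Q\ge(1-\delta)Q'$ pointwise.

Our benchmark is the profile of one discrete Laplace release,

$$L_n(\varepsilon)=\Delta_\varepsilon\big(\mathsf{DLap}(\varepsilon_*/n),\ n+\mathsf{DLap}(\varepsilon_*/n)\big).$$

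With $\rho=e^{-\varepsilon_*/n}$, the distribution function $F$ of $\mathsf{DLap}(\varepsilon_*/n)$ satisfies, at integers,

$$F(i)=\frac{\rho^{-i}}{1+\rho}\quad(i\le0),\qquad 1-F(i)=\frac{\rho^{i+1}}{1+\rho}\quad(i\ge-1). \tag{3}$$

The pair is symmetric under $w\mapsto n-w$. Its likelihood ratio is monotone, and is constant on $w\le0$ and on $w\ge n$. Hence $L_n(\varepsilon)=0$ for $\varepsilon\ge\varepsilon_*$, while for $0\le\varepsilon\le\varepsilon_*$,

$$L_n(\varepsilon)=\max_{0\le i<n}\big(F(i)-e^\varepsilon F(i-n)\big)=\max_{0\le i<n}\left(1-\frac{\rho^{i+1}+e^\varepsilon\rho^{n-i}}{1+\rho}\right). \tag{4}$$

At the points $\varepsilon=\varepsilon_*(1-2i/n)\ge0$, this equals $1-e^{-(\varepsilon_*-\varepsilon)/2}$.

### 3.1 Interactive Mechanisms

We follow [5]. In round $t$, an *interactive mechanism* $\mathcal M$ receives an input $(D_t,q_t)$, consisting of a database and a query. The input and the current state determine the next state and the distribution of the response $r_t$. For a unit $x$, the mechanism $\mathcal M^{-x}$ removes $x$ from each database before running $\mathcal M$.

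An *adversary* chooses the next input, or halts, as a function of the responses so far. Each adversary has some finite bound on its number of rounds. Randomized adversaries are covered by the joint convexity of (2).

**Definition 3.3 (Privacy Profile).** Let $\mathbf P$ and $\mathbf Q$ be the laws of the transcript $(r_1,r_2,\dots)$ under $\mathcal M$ and $\mathcal M^{-x}$. Define $\delta_{\mathcal M}(\varepsilon)$ as the supremum of $\Delta_\varepsilon(\mathbf P,\mathbf Q)$ over units and adversaries. The mechanism is $(\varepsilon,\delta)$-DP if $\delta_{\mathcal M}(\varepsilon)\le\delta$.

Given $x$ and a finite input sequence, let $P_t$ and $Q_t$ be the response distributions of $\mathcal M$ and $\mathcal M^{-x}$ in round $t$, each running with its own state. A quantity indexed by $t$ is *online* if it is determined by $x$ and the first $t$ inputs. In particular, $P_t$ and $Q_t$ are online. Once the adversary is fixed, online quantities are functions of $r_1,\dots,r_{t-1}$, and

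$$\mathbf P(r_1,\dots,r_T)=\prod_tP_t(r_t),\qquad \mathbf Q(r_1,\dots,r_T)=\prod_tQ_t(r_t). \tag{5}$$

## 4 Analysis of Summary Reports

### 4.1 DP Guarantees from IDP

A *rollout* for a unit and an input sequence is a sequence of nonnegative pairs $(\varepsilon_t,\delta_t)$ with $P_t\approx_{\varepsilon_t,\delta_t}Q_t$. It is *within budget* if $\sum_t\varepsilon_t\le\varepsilon_*$ and $\sum_t\delta_t\le\delta_*$.

**Definition 4.1 (Individual DP).** A mechanism satisfies *hindsight $(\varepsilon_*,\delta_*)$-IDP* if every unit and every finite input sequence have a rollout within budget. It satisfies *online $(\varepsilon_*,\delta_*)$-IDP* if these rollouts can be chosen online.

**Remark 4.2.** The definition in [5] does not say how a rollout is selected. The proof there passes each round's parameters to a filter before answering, so we read [5, Theorem 4.2] as a statement about online IDP. Theorem 4.5 shows that the distinction matters.

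Also, [5] compares the two responses from a common state. One must use each execution's own state, as we do. Otherwise a mechanism could store a record and print it in the next round at no charge.

We now refine the accounting. A pair $(P,Q)$ has *cost* $(a_1,\dots,a_n;\delta)$, with $a_j\ge0$ and $\delta\in[0,1]$, if there is a chain of distributions $R_0,\dots,R_n$ such that

$$P\ge(1-\delta)R_0,\qquad Q\ge(1-\delta)R_n,\qquad R_{j-1}\approx_{a_j,0}R_j\quad(1\le j\le n).$$

Post-processing preserves costs, because it can be applied to the whole chain.

**Definition 4.3 (IDP with Shares).** A mechanism satisfies *$(\varepsilon_*,\delta_*)$-IDP with $n$ shares* if the pairs $(P_t,Q_t)$ have online costs $(a_{t,1},\dots,a_{t,n};\delta_t)$ such that, for every unit and input sequence,

$$\sum_ta_{t,j}\le\frac{\varepsilon_*}{n}\quad\text{for each }j,\qquad\sum_t\delta_t\le\delta_*.$$

**Theorem 4.4.** *If $\mathcal M$ satisfies $(\varepsilon_*,\delta_*)$-IDP with $n$ shares, then for all $\varepsilon\ge0$,*

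$$\delta_{\mathcal M}(\varepsilon)\le\delta_*+(1-\delta_*)L_n(\varepsilon).$$

*Some such mechanism attains equality for all $\varepsilon$ simultaneously.*

By Fact 3.2, IDP with one share is online IDP. Taking $n=1$ and $\varepsilon=\varepsilon_*$ therefore recovers the main theorem of [5].

Our second theorem drops the online requirement. Let $\Gamma_{\varepsilon_*,\delta_*}(\varepsilon)$ be the supremum of $\delta_{\mathcal M}(\varepsilon)$ over all mechanisms satisfying hindsight $(\varepsilon_*,\delta_*)$-IDP.

**Theorem 4.5.** *Let $\delta_*>0$.*

*(a) For every integer $k\ge1$, hindsight $(\varepsilon_*,\delta_*)$-IDP implies online IDP, and hence DP, with parameters*

$$\left(\frac{\varepsilon_*}{1-2^{-k}},\ (k+1)\delta_*\right).$$

*(b) For every $\eta\ge0$, with absolute implied constants,*

$$\Gamma_{\varepsilon_*,\delta_*}(\varepsilon_*+\eta)=\Theta\!\left(\min\left\{1,\ \delta_*\log\left(2+\frac{\varepsilon_*}{\eta+\delta_*}\right)\right\}\right).$$

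*(c) For every $c>1$,*

$$\sup_{\varepsilon_*>0}\ \limsup_{\delta_*\to0}\ \frac{\Gamma_{\varepsilon_*,\delta_*}(c\,\varepsilon_*)}{\delta_*}=\left\lceil\log_2\frac{c}{c-1}\right\rceil.$$

We prove these theorems in Sections 4.3 and 5, after deriving the consequences for summary reports.

### 4.2 Privacy of ARA and PAA Summary Reports

In our model the two APIs differ only in their privacy units, so the following results apply to both. For finite $N$, define the *edge mass*

$$d(\varepsilon,N)=\Pr[\mathsf{DLap}_N(\varepsilon/n)>N-n],$$

and put $d(\varepsilon,\infty)=0$.

**Theorem 4.6.** *Consider any system as in Section 2, with or without a sparsity budget. Suppose that for every identifier $y$, the answered queries $(Y_t,\varepsilon_t,N_t)$ satisfy*

$$\sum_{t:\,y\in Y_t}\varepsilon_t\le\varepsilon_*,\qquad\sum_{t:\,y\in Y_t}d(\varepsilon_t,N_t)\le d_*\le1.$$

*Then the system satisfies $(\varepsilon_*,d_*)$-IDP with $n$ shares.*

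To specialize this to $\mathcal M_{\rm SR}$, put

$$\bar d(\varepsilon,\beta)=\frac{\beta(1-e^{-\varepsilon})}{1+e^{-\varepsilon/n}-2\beta e^{-\varepsilon}}.$$

**Corollary 4.7.** *Suppose $\beta_*:=\delta_*/\Lambda_0\le1/2$, as is automatic when $\Lambda_0\ge2$. Let $d_*=\bar d(\varepsilon_*,\beta_*)$ and $U(\varepsilon)=d_*+(1-d_*)L_n(\varepsilon)$. Then $d_*\le\delta_*/\Lambda_0$, and for all $\varepsilon\ge0$,*

$$(1-\beta_*)\,e^{-\varepsilon_*/n}\,U(\varepsilon)\ \le\ \delta_{\mathcal M_{\rm SR}}(\varepsilon)\ \le\ U(\varepsilon).$$

*The lower bound assumes that sufficiently many units are available. If $\delta_*=0$, then $\delta_{\mathcal M_{\rm SR}}=L_n$ exactly.*

Take $n=2^{16}$ and $\varepsilon_*\le64$, as in [5], and $\beta_*\le10^{-5}$. The factor on the left then exceeds $0.999$, and $d_*\le0.501\,\delta_*/\Lambda_0$.

The gain is also substantial when $\delta_*=0$. An optimal adversary guessing whether $x$ was removed, with equal priors, errs with probability $(1-L_n(0))/2=\frac12e^{-\varepsilon_*/2}$. The guarantee in [5] gives only the lower bound $1/(1+e^{\varepsilon_*})$.

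**Corollary 4.8.** *Let $\delta_*>0$. Remove the sparsity budget and the tracking of $\delta$, and answer a query with parameter $\varepsilon$ using*

$$N=\left\lfloor n\left(1+\frac1\varepsilon\ln\Big(1+\frac{\varepsilon_*}{2\delta_*}\Big)\right)\right\rfloor.$$

*The resulting system has profile at most $\delta_*+(1-\delta_*)L_n$. In particular, it is $(\varepsilon_*,\delta_*)$-DP.*

If a report's budget is divided equally among $m$ queries, the corresponding logarithm in [5] is $\ln(m\Lambda_0/\delta_*)$. Ours depends on neither $m$ nor $\Lambda_0$.

*Proof of Theorem 4.6.* Fix $x$. Whenever the client admits a report of $x$ with value $v$, assign to it the next $v$ unused shares in $\{1,\dots,n\}$. The contribution budget guarantees that enough remain.

If query $t$ is answered, let $J_t$ be the set of shares assigned so far to reports in $Y_t$. This set is online. A refused query is refused in both executions, so it has cost zero and we omit it below.

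For a key $\kappa$, let $v_\kappa$ be the number of shares in $J_t$ whose report has key $\kappa$. Before thresholding, the two responses are product distributions over keys. Their $\kappa$-th factors are translates of $\mathsf{DLap}_{N_t}(\varepsilon_t/n)$ with centers $v_\kappa$ apart. By Lemma A.1, there is a chain $R^\kappa_0,\dots,R^\kappa_{v_\kappa}$ witnessing the cost

$$\left(\frac{\varepsilon_t}{n},\dots,\frac{\varepsilon_t}{n};\ \frac{v_\kappa}{n}d(\varepsilon_t,N_t)\right)$$

for these factors. If $v_\kappa=0$, take $R^\kappa_0$ to be their common law.

Let $v_\kappa(j)$ count those $v_\kappa$ shares that lie in $\{1,\dots,j\}$, and set

$$R_{t,j}=\bigotimes_\kappa R^\kappa_{v_\kappa(j)}.$$

If $j\notin J_t$, then $R_{t,j}=R_{t,j-1}$. Otherwise exactly one factor advances by one step. Using $\prod(1-u_\kappa)\ge1-\sum u_\kappa$ for $u_\kappa\in[0,1]$, and then post-processing, we see that round $t$ has cost

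$$a_{t,j}=\frac{\varepsilon_t}{n}\mathbf 1[j\in J_t],\qquad\delta_t=\frac{|J_t|}{n}\,d(\varepsilon_t,N_t).$$

Each share belongs to at most one report. The hypothesis for that report's identifier gives $\sum_ta_{t,j}\le\varepsilon_*/n$, and likewise

$$\sum_t\delta_t=\frac1n\sum_{j=1}^n\ \sum_{t:\,j\in J_t}d(\varepsilon_t,N_t)\le d_*.\qquad\square$$

*Proof of Corollary 4.7.* If $\delta_*=0$, Theorems 4.4 and 4.6 give the upper bound $L_n$. One query with parameter $\varepsilon_*$ on a report of value $n$ attains it. Now assume $\delta_*>0$.

*Upper bound.* Lemma A.2 gives $d_*\le\beta_*$. It also shows that a query with $\varepsilon_t\le\varepsilon_*$ and $\beta_t\le\beta_*$ has edge mass at most $\beta_td_*/\beta_*$. For each identifier the $\beta_t$ sum to at most $\beta_*$. Theorems 4.4 and 4.6 now apply.

*Lower bound.* Give $x$ one report of value $n$, and issue one query with parameters $(\varepsilon_*,\delta_*)$. Include reports of other units with the same key and total value above $2N$, so that the noisy sum is always released. After subtracting this known total, the adversary faces $\mathsf{DLap}_N(\varepsilon_*/n)$ versus its translate by $n$.

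Write $\rho=e^{-\varepsilon_*/n}$, $b=\rho^{N+1}/(1+\rho)$ and $d=d(\varepsilon_*,N)$. Equation (10) in the appendix and Lemma A.2 give

$$d=\frac{b(e^{\varepsilon_*}-1)}{1-2b}\ge\rho(1-\beta_*)d_*.$$

The event $\{w<n-N\}$ has probabilities $d$ and $0$ under the two laws. This proves the bound for $\varepsilon\ge\varepsilon_*$, where $U=d_*$.

For $\varepsilon<\varepsilon_*$, put $u=(e^\varepsilon-1)/(e^{\varepsilon_*}-1)$. On $[-N,N]$, the truncated distribution function is $(F-b)/(1-2b)$. The optimal event in (4) therefore gives

$$\delta_{\mathcal M_{\rm SR}}(\varepsilon)\ge\frac{L_n(\varepsilon)+(e^\varepsilon-1)b}{1-2b}\ge L_n(\varepsilon)+ud.$$

By Lemma A.2 and the term $i=0$ of (4),

$$(1-u)d_*\le\frac{\beta_*}{1-\beta_*}\cdot\frac{1-e^{\varepsilon-\varepsilon_*}}{1+\rho}\le\frac{\beta_*}{1-\beta_*}L_n(\varepsilon).$$

Thus $U\le L_n+d_*\le L_n/(1-\beta_*)+ud_*$, and so $\rho(1-\beta_*)U\le L_n+ud$. $\square$

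*Proof of Corollary 4.8.* This choice of $N$ is (1) with $\beta/(1-\beta)=2\delta_*/\varepsilon_*$. By Lemma A.2 and $e^{-\varepsilon/n}\ge e^{-\varepsilon}$,

$$d(\varepsilon,N)\le\frac{2\delta_*}{\varepsilon_*}\tanh\frac\varepsilon2\le\frac{\delta_*\varepsilon}{\varepsilon_*}.$$

The budget on $\varepsilon$ therefore enforces both hypotheses of Theorem 4.6 with $d_*=\delta_*$. Apply Theorem 4.4. $\square$

### 4.3 Proof of Theorem 4.4

We first compose over time within each share, and then apply group privacy across the shares. The second step is the following case of [3, Theorem 2.14], which we prove for completeness.

**Lemma 4.9.** *If $R_{j-1}\approx_{\varepsilon_*/n,0}R_j$ for $1\le j\le n$, then $\Delta_\varepsilon(R_0,R_n)\le L_n(\varepsilon)$ for all $\varepsilon\ge0$.*

*Proof.* Fix an event $W$, and put $p_j=R_j(W)$ and $\rho=e^{-\varepsilon_*/n}$. The hypothesis, applied to $W$ and its complement, gives $p_{j-1}\le G(p_j)$, where

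$$G(p)=\min\{p/\rho,\ 1-\rho(1-p)\}.$$

This function is increasing.

Extend $F$ linearly between integers. By (3), $F(z+1)=F(z)/\rho$ for $z\le-1$, and $1-F(z+1)=\rho(1-F(z))$ for $z\ge-1$. Hence $G(F(z))\le F(z+1)$ for all real $z$.

If $p_n\in\{0,1\}$, then $p_0=p_n$ and $p_0-e^\varepsilon p_n\le0$. Otherwise write $p_n=F(z)$. Iterating gives

$$p_0-e^\varepsilon p_n\le F(z+n)-e^\varepsilon F(z).$$

The right side is linear between integers. At integer $z$ it is at most $L_n(\varepsilon)$, by (2) applied to the event $\{w\le z+n\}$. Reversing the chain gives the other direction. $\square$

*Proof of Theorem 4.4.* Fix a unit and an adversary. For each input prefix, fix a chain $R_{t,0},\dots,R_{t,n}$ witnessing its cost. Let $\mathbf R_j$ be the transcript law when every round $t$ is answered from $R_{t,j}$.

Multiplying along any transcript, as in (5), gives

$$\mathbf R_{j-1}\le e^{\sum_ta_{t,j}}\mathbf R_j\le e^{\varepsilon_*/n}\mathbf R_j,$$

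and the same holds with $j-1$ and $j$ exchanged. Since $\prod_t(1-\delta_t)\ge1-\delta_*$, we also have

$$\mathbf P\ge(1-\delta_*)\mathbf R_0,\qquad\mathbf Q\ge(1-\delta_*)\mathbf R_n.$$

The measure $\mathbf P-(1-\delta_*)\mathbf R_0$ has total mass $\delta_*$. So for every event $W$, Lemma 4.9 gives

$$\mathbf P(W)-e^\varepsilon\mathbf Q(W)\le\delta_*+(1-\delta_*)\big(\mathbf R_0(W)-e^\varepsilon\mathbf R_n(W)\big)\le\delta_*+(1-\delta_*)L_n(\varepsilon).$$

The other direction is symmetric.

For equality, take a single unit and let $\sigma\in\{0,1\}$ indicate its presence. Answer only the first query. With probability $\delta_*$, reveal $\sigma$ through a special symbol, and otherwise output $n\sigma+\mathsf{DLap}(\varepsilon_*/n)$. The chain $R_j=(n-j)+\mathsf{DLap}(\varepsilon_*/n)$ verifies Definition 4.3, and the profile is $\delta_*+(1-\delta_*)L_n$. $\square$

## 5 Analysis of Hindsight Rollouts

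Fix a unit and write $f_t(e)=\Delta_e(P_t,Q_t)$. This function is online, continuous and nonincreasing. Under hindsight IDP, every input sequence, of length $T$ say, admits numbers $\varepsilon_t\ge0$ with

$$\sum_{t\le T}\varepsilon_t\le\varepsilon_*,\qquad\sum_{t\le T}f_t(\varepsilon_t)\le\delta_*. \tag{6}$$

These numbers may depend on later inputs. Our charging rules will not use them, and they appear only in the analysis.

### 5.1 From Hindsight to Online Rollouts

The rule treats $\delta$ as a resource whose price doubles each time another $\delta_*$ has been spent.

*Proof of Theorem 4.5(a).* Let $\eta=\varepsilon_*/(2^k-1)$. Let $\Psi$ be the continuous function on $[0,\infty)$ with $\Psi(0)=0$, slope $2^j\eta$ on $[j,j+1]$ for $0\le j<k$, and slope $2^k\eta$ on $[k,\infty)$. It is increasing and convex, and

$$\Psi(z+1)-2\Psi(z)=\eta-2^k\eta\,(z-k)_+. \tag{7}$$

Start with $z_0=0$. Let $e_t$ be the smallest minimizer over $[0,\varepsilon_*]$ of

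$$e\mapsto e+\Psi\big(z_{t-1}+f_t(e)/\delta_*\big),$$

and put $z_t=z_{t-1}+f_t(e_t)/\delta_*$. The pairs $(e_t,f_t(e_t))$ form an online rollout.

Take $\varepsilon_t$ from (6) and put $w_t=f_t(\varepsilon_t)/\delta_*$, so that $\sum_tw_t\le1$. By minimality, and then by convexity with $z_{t-1}\le z_T$,

$$\begin{aligned}e_t+\Psi(z_t)-\Psi(z_{t-1})&\le\varepsilon_t+\Psi(z_{t-1}+w_t)-\Psi(z_{t-1})\\&\le\varepsilon_t+w_t\big(\Psi(z_T+1)-\Psi(z_T)\big).\end{aligned}$$

Summing over $t$ and using (7) gives

$$\sum_te_t+2^k\eta\,(z_T-k)_+\le\varepsilon_*+\eta=2^k\eta.$$

Hence $\sum_te_t\le\varepsilon_*/(1-2^{-k})$ and $\sum_tf_t(e_t)=z_T\delta_*\le(k+1)\delta_*$. Theorem 4.4 with $n=1$ gives DP. $\square$

### 5.2 Sharing One Reserve Among All Rounds

To replace $k+1$ by $k$, we go beyond additive accounting. Each round receives a basic charge $e_t$ and a reserve $\theta_t$. Two rounds rarely both exceed their basic charges, so it suffices to pay for the largest reserve.

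**Lemma 5.1.** *Let $\eta>0$, and let $e_t\ge0$ and $\theta_t\ge\eta$ be online. Suppose that for every unit and every nonempty input sequence,*

$$\sum_te_t+\max_t\theta_t\le\varepsilon,\qquad\sum_tf_t(e_t)\le A,\qquad\sum_tf_t(e_t+\theta_t)\le B.$$

*Then $\delta_{\mathcal M}(\varepsilon)\le B+A^2/\varphi(\eta)$.*

*Proof.* We first show that for $S,X\in[0,\infty]$ and $\theta>0$,

$$\varphi(S+X-\theta)\le\varphi(S-\theta)+\varphi(X-\theta)+\frac{\varphi(S)\varphi(X)}{\varphi(\theta)}. \tag{8}$$

This is immediate if $S$ or $X$ is infinite. Otherwise let $u=\min\{S,\theta\}$ and $v=\min\{X,\theta\}$. Then

$$S+X-\theta=(S-\theta)_++(X-\theta)_++(u+v-\theta).$$

By subadditivity and monotonicity, it suffices to show $\varphi(u+v-\theta)\varphi(\theta)\le\varphi(u)\varphi(v)$. If $u+v\le\theta$, the left side is zero. Otherwise the right side minus the left equals $e^{-\theta}(e^{\theta-u}-1)(e^{\theta-v}-1)\ge0$. This proves (8).

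Fix an adversary that makes at least one query, and draw a transcript from $\mathbf P$. Put

$$\ell_t=\ln\frac{P_t(r_t)}{Q_t(r_t)},\qquad X_t=(\ell_t-e_t)_+,\qquad\theta=\max_t\theta_t.$$

Then $\sum_t\ell_t-\varepsilon\le\sum_tX_t-\theta$. Apply (8) to successive partial sums of the $X_t$. Using subadditivity and $\theta\ge\theta_t\ge\eta$, we obtain, on every transcript,

$$\varphi\Big(\sum_t\ell_t-\varepsilon\Big)\le\sum_t\varphi(X_t-\theta_t)+\frac1{\varphi(\eta)}\sum_{s<t}\varphi(X_s)\varphi(X_t).$$

By (2), given the first $t-1$ responses, the conditional means of $\varphi(X_t)$ and $\varphi(X_t-\theta_t)$ are at most $f_t(e_t)$ and $f_t(e_t+\theta_t)$. Terms after halting are taken to be zero. The first sum therefore has mean at most $B$.

Given the first $s$ responses, $\sum_{t>s}\varphi(X_t)$ has conditional mean at most $A$. So the double sum has mean at most $A\cdot\mathbb E\sum_s\varphi(X_s)\le A^2$. By (2) and (5), the left side has mean $H_\varepsilon(\mathbf P\|\mathbf Q)$. The other direction is symmetric. $\square$

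**Lemma 5.2.** *For every integer $k\ge1$ and every $\gamma>0$,*

$$\Gamma_{\varepsilon_*,\delta_*}\!\left(\frac{\varepsilon_*+\gamma}{1-2^{-k}}\right)\le k\delta_*+\frac{(1+\varepsilon_*/\gamma)^2\,\delta_*^2}{\varphi\big(\varepsilon_*/(2^k-1)\big)}.$$

*Proof.* We construct the charges and reserves for Lemma 5.1.

*Basic charges.* Let $e_t$ be the smallest minimizer of $e+\gamma f_t(e)/\delta_*$ over $[0,\varepsilon_*]$. With $\varepsilon_t$ from (6),

$$e_t+\gamma f_t(e_t)/\delta_*\le\varepsilon_t+\gamma f_t(\varepsilon_t)/\delta_*.$$

The right sides sum to at most $\varepsilon_*+\gamma$, and each is at least $\max\{e_t,\varepsilon_t\}$. Therefore

$$\sum_tf_t(e_t)\le(1+\varepsilon_*/\gamma)\delta_*,\qquad\sum_t\max\{e_t,\varepsilon_t\}\le\varepsilon_*+\gamma.$$

*Reserves.* Let $g_t$ be the least total increase in the charges that brings the first $t$ rounds within the budget $\delta_*$:

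$$g_t=\min\Big\{\sum_{s\le t}u_s\ :\ u_s\ge0,\ \sum_{s\le t}f_s(e_s+u_s)\le\delta_*\Big\}.$$

The choice $u_s=(\varepsilon_s-e_s)_+$ is feasible, and the minimum is attained by continuity. The sequence $g_t$ is online and nondecreasing, and

$$\sum_te_t+g_T\le\varepsilon_*+\gamma. \tag{9}$$

Put $\eta=(\varepsilon_*+\gamma)/(2^k-1)$ and $\theta_t=g_t+\eta$. Then

$$\sum_te_t+\max_t\theta_t\le\frac{\varepsilon_*+\gamma}{1-2^{-k}}.$$

It remains to show that the numbers $c_t=f_t(e_t+\theta_t)$ sum to at most $k\delta_*$. Each satisfies $c_t\le\delta_*$, since a minimizer for $g_t$ has $u_t\le g_t\le\theta_t$.

*Doubling.* We claim that for every integer $j\ge0$ and every $t$,

$$\sum_{s\le t}c_s>j\delta_*\quad\Longrightarrow\quad g_t\ge(2^j-1)\eta,$$

with strict inequality when $j\ge1$. We use induction on $j$. The case $j=0$ is trivial.

Let $j\ge1$. For $0\le i<j$, let $t_i\le t$ be the first time the partial sum of the $c_s$ exceeds $i\delta_*$. By induction, $\theta_s\ge2^i\eta$ for all $s\ge t_i$.

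Take a minimizer $(u_s)$ for $g_t$, and call round $s$ *heavy* if $u_s>\theta_s$. Every other round has $c_s\le f_s(e_s+u_s)$, so those rounds contribute at most $\delta_*$ in total. The rounds in $[t_i,t]$ contribute more than $(j-i)\delta_*$. The heavy ones among them thus contribute more than $(j-i-1)\delta_*$. Since each $c_s\le\delta_*$, there are at least $j-i$ of them.

Taking $i=j-1,\dots,0$ in turn, we can therefore choose distinct heavy rounds $s_i\in[t_i,t]$. Then

$$g_t\ge\sum_{i<j}u_{s_i}>\sum_{i<j}2^i\eta=(2^j-1)\eta,$$

which proves the claim.

If $\sum_tc_t>k\delta_*$, the claim gives $g_T>\varepsilon_*+\gamma$, contradicting (9). So Lemma 5.1 applies with $B=k\delta_*$ and $A=(1+\varepsilon_*/\gamma)\delta_*$. Finally, $\eta\ge\varepsilon_*/(2^k-1)$. $\square$

### 5.3 A Lower Bound

In hindsight, the same $\delta_*$ can pay for whichever of several attempts turns out to be the last. The next construction exploits this.

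**Lemma 5.3.** *Let $h_1,\dots,h_J>0$, and put $s_j=\sum_{i<j}h_i$ and $p_j=\delta_*\coth(h_j/2)$. Suppose $s_J\le\varepsilon_*$ and $p:=\sum_jp_j\le1$. Then for every $\eta\ge0$,*

$$\Gamma_{\varepsilon_*,\delta_*}(\varepsilon_*+\eta)\ge(1-p)\,\delta_*\sum_{j=1}^J\frac{\varphi(h_j-s_j-\eta)}{\varphi(h_j)\big(1+e^{-(\varepsilon_*-s_j)}\big)}.$$

*Proof.* There is one unit, and $\sigma\in\{0,1\}$ indicates its presence in the current database. Let $\mathrm{RR}_h$ output $\sigma$ with probability $e^h/(1+e^h)$ and $1-\sigma$ otherwise. *Attempt $j$* runs $\mathrm{RR}_{h_j}$ with probability $p_j$ and otherwise outputs $\bot$. Its two output laws are $(h_j,0)$-indistinguishable. They are also $(0,\delta_*)$-indistinguishable, because $p_j\tanh(h_j/2)=\delta_*$.

The mechanism accepts two queries, `next` and `finish`. Before the first `finish`, it answers the $j$-th `next` with attempt $j$, for $j\le J$. If the first `finish` follows $j\ge1$ attempts, it is answered with $\mathrm{RR}_{\varepsilon_*-s_j}$. All other responses are $\bot$.

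Consider an input sequence with $j\ge1$ attempts. Charge $(h_i,0)$ for each attempt $i<j$, charge $(0,\delta_*)$ for attempt $j$, and charge $(\varepsilon_*-s_j,0)$ for the first `finish`, if there is one. This rollout is within budget. Sequences with no attempts cost nothing. So the mechanism satisfies hindsight IDP.

The adversary always includes the unit. It asks `next` until it sees a response other than $\bot$, for at most $J$ rounds, and then asks `finish`. Consider the transcript of $j-1$ symbols $\bot$ followed by $1,1$. Its log-likelihood ratio is $h_j+\varepsilon_*-s_j$. Its probability under $\mathbf P$ is

$$\prod_{i<j}(1-p_i)\cdot\frac{\delta_*}{\varphi(h_j)}\cdot\frac1{1+e^{-(\varepsilon_*-s_j)}}.$$

The product is at least $1-p$. Summing the contributions of these transcripts to (2) proves the lemma. $\square$

### 5.4 Putting It Together: Proof of Theorem 4.5

Part (a) was proved in Section 5.1. Write $\Gamma=\Gamma_{\varepsilon_*,\delta_*}$.

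*Part (b), upper bound.* Let $\omega=\varepsilon_*/(\eta+\delta_*)$ and $k=\lceil\log_2(2+\omega)\rceil$. Then $\varepsilon_*/(1-2^{-k})\le\varepsilon_*+\eta+\delta_*$. Part (a) and the Lipschitz property give $\Gamma(\varepsilon_*+\eta)\le(k+2)\delta_*$. Also $\Gamma\le1$.

*Part (b), lower bound.* Revealing the unit's presence with probability $\delta_*$ shows $\Gamma\ge\delta_*$. This suffices if $\delta_*>1/4$. Otherwise use Lemma 5.3 with

$$h_j=12(\eta+\delta_*)3^{j-1},\qquad J=\min\Big\{1+\big\lfloor\log_3(1+\omega/6)\big\rfloor,\ \big\lfloor1/(4\delta_*)\big\rfloor\Big\}.$$

Here $s_j=(h_j-h_1)/2\le\varepsilon_*$. Since $\coth u\le1+1/u$,

$$p\le J\delta_*+\sum_j\frac{2\delta_*}{h_j}\le\frac14+\frac14.$$

Moreover $h_j-s_j-\eta\ge h_j/2$, and $\varphi(h_j/2)\ge\varphi(h_j)/2$. Hence $\Gamma(\varepsilon_*+\eta)\ge J\delta_*/8$, which has the stated order.

*Part (c), upper bound.* Let $k=\lceil\log_2\frac c{c-1}\rceil$, so that $c\ge1/(1-2^{-k})$. Fix $\varepsilon_*$, take $\gamma=\delta_*^{1/3}$, and set

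$$\alpha_0=\frac{\varepsilon_*}{1-2^{-k-1}}\ <\ \alpha_1=\frac{\varepsilon_*}{1-2^{-k}}\ <\ \alpha_2=\frac{\varepsilon_*+\gamma}{1-2^{-k}}.$$

Part (a) gives $\Gamma(\alpha_0)\le(k+2)\delta_*$. Lemma 5.2 gives $\Gamma(\alpha_2)\le k\delta_*+O(\delta_*^{4/3})$, with constants depending only on $k$ and $\varepsilon_*$. By convexity in $e^\varepsilon$,

$$\Gamma(c\varepsilon_*)\le\Gamma(\alpha_1)\le\frac{e^{\alpha_2}-e^{\alpha_1}}{e^{\alpha_2}-e^{\alpha_0}}\,\Gamma(\alpha_0)+\Gamma(\alpha_2).$$

The fraction is $O(\gamma)$, so $\Gamma(c\varepsilon_*)\le k\delta_*+O(\delta_*^{4/3})$.

*Part (c), lower bound.* The definition of $k$ gives $(2^{k-1}-1)(c-1)<1$. Choose $\xi>c-1$ with $(2^{k-1}-1)\xi<1$. Apply Lemma 5.3 with $J=k$, $h_j=2^{j-1}\xi\varepsilon_*$ and $\eta=(c-1)\varepsilon_*$. For fixed $\varepsilon_*$, we have $p\to0$ as $\delta_*\to0$. Furthermore,

$$h_j-s_j-\eta=(\xi-c+1)\varepsilon_*,\qquad\varepsilon_*-s_j\ge\big(1-(2^{k-1}-1)\xi\big)\varepsilon_*.$$

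Both right sides are positive multiples of $\varepsilon_*$. So each of the $k$ summands in Lemma 5.3 tends to $1$ as $\varepsilon_*\to\infty$. $\square$

## 6 Conclusion

Splitting an individual budget into shares turns additive accounting into an optimal bound on the whole privacy profile. For summary reports, this shows that adaptive data, requerying and spreading contributions over keys give an adversary essentially nothing beyond a single release.

For general mechanisms, choosing the charges in hindsight has a cost. We determined it up to absolute constants for all parameters, and found its exact worst-case leading constant for every fixed factor $c>1$ in $\varepsilon_*$. The leading constant at $c=1$ remains open.

## A Analysis of Truncated Discrete Laplace Noise

In this appendix, $a=\varepsilon/n$ and $\rho=e^{-a}$. For finite $N\ge n$, let

$$b=\Pr[\mathsf{DLap}(a)>N]=\frac{\rho^{N+1}}{1+\rho}.$$

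Then

$$d(\varepsilon,N)=\frac{b(e^\varepsilon-1)}{1-2b}=\frac{\rho^{N+1}(e^\varepsilon-1)}{1+\rho-2\rho^{N+1}}. \tag{10}$$

**Lemma A.1.** *For an integer $v$ with $1\le v\le n\le N$, the pair $\mathsf{DLap}_N(a)$ and $v+\mathsf{DLap}_N(a)$, in either order, has cost $(a,\dots,a;\frac vn d(\varepsilon,N))$, with $v$ copies of $a$.*

*Proof.* Let $\pi_i=i+\mathsf{DLap}(a)$. Consecutive $\pi_i$ are $(a,0)$-indistinguishable, which settles the case $N=\infty$.

For finite $N$, let $W=\{v-N,\dots,N\}$ be the common support of the two truncated laws, and put $\lambda=e^{av}$. Under $\pi_0$, the masses to the left and right of $W$ are $b\lambda$ and $b$. Under $\pi_v$, they are $b$ and $b\lambda$.

Let $A$ and $B$ be $\pi_0$ and $\pi_v$ conditioned on $W$. The normalizing constants agree, so $A\le\lambda B$ and $B\le\lambda A$. Hence

$$\mu_-=\frac{\lambda A-B}{\lambda-1},\qquad\mu_+=\frac{\lambda B-A}{\lambda-1}$$

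are probability distributions. They satisfy $\lambda\mu_-+\mu_+=(1+\lambda)A$ and $\mu_-+\lambda\mu_+=(1+\lambda)B$.

Define $R_i$ by drawing from $\pi_i$ and post-processing as follows. Keep a point of $W$. Replace a point to its left by a sample from $\mu_-$, and a point to its right by a sample from $\mu_+$. Then $R_{i-1}\approx_{a,0}R_i$, and the two identities give $R_0=A$ and $R_v=B$.

The restrictions of the two truncated laws to $W$ are $(1-d_v)A$ and $(1-d_v)B$, where

$$d_v=\frac{b(e^{av}-1)}{1-2b}.$$

This expression is convex in $v$ and vanishes at $0$. So $d_v\le\frac vnd_n=\frac vnd(\varepsilon,N)$. Reversing the chain handles the other order. $\square$

**Lemma A.2.** *If $0<\beta<1$ and $N$ is given by (1), then*

$$\rho\beta\,\frac{1-e^{-\varepsilon}}{1+\rho}\ \le\ d(\varepsilon,N)\ \le\ \bar d(\varepsilon,\beta)\ \le\ \frac{\beta}{1-\beta}\cdot\frac{1-e^{-\varepsilon}}{1+\rho}.$$

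*For $\beta\le1/2$, the ratio $\bar d(\varepsilon,\beta)/\beta$ is at most $1$ and is nondecreasing in both arguments.*

*Proof.* By (1), $\rho\beta e^{-\varepsilon}\le\rho^{N+1}\le\beta e^{-\varepsilon}$. Substituting in (10) gives the first two inequalities. The third follows from $2e^{-\varepsilon}\le1+\rho$.

For $\beta\le1/2$, the denominator of $\bar d$ is at least $1-e^{-\varepsilon}$, so the ratio is at most $1$. That denominator decreases in $\beta$, so the ratio increases in $\beta$. Finally,

$$\frac{\beta}{\bar d(\varepsilon,\beta)}=2\beta+\frac{1-2\beta+e^{-\varepsilon/n}}{1-e^{-\varepsilon}}$$

decreases in $\varepsilon$. $\square$
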